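# Spherical Boltzmann Machine Ensembles for Arbitrary Data and Any Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal likelihood of an ensemble of spherical Boltzmann machines is known when the number $K$ of data points stays finite as the dimension $N$ grows, or when the data are nearly finite-dimensional. Here we remove both restrictions. We give a closed expression, fixed by two scalar equations, and prove an explicit error bound that holds for every $N$, $K$, learning temperature and regularization, and does not depend on the data. We deduce the covariance of the generated data and the posterior predictive. We also prove the finite-$K$ replica formula for all $K=o(N)$, and for $K\sim N$ when the data lie in a slab of vanishing thickness. When an extensive number of directions carries a finite fraction of the variance, the condensation and freezing transitions disappear.

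***Introduction.*** A Boltzmann machine is usually trained by selecting one coupling matrix $J$. One may instead sample $J$ from the posterior at a learning temperature $T$. The normalization $Y$ of this ensemble, called the marginal likelihood, then generates its learning metrics. Tulinski, Fernandez-de-Cossio-Diaz, Cocco and Monasson [1] observed that $Y$ is a moment of order $n=-K/T$ of a spin-glass partition function. For spherical machines [2] they evaluated this moment with replicas, and found a cascade of condensation transitions and a freezing transition.

Their calculation takes $K$ finite, and they argue that it extends to $K\sim N$ for data close to a finite-dimensional subspace. A companion paper [3] treats the same two regimes with random matrices. Rigorous large-deviation results cover Gaussian matrices with deformations of finite rank [4,5] or sublinear rank [6]. For data spanning a finite fraction of the space, the explicit results we know of concern $T=0$ [1,7]. At $T>0$, the theory of extensive-rank spherical integrals [8] leads to a variational problem over paths of measures, which in general is solved numerically [9].

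In this Letter we show that a single explicit formula covers all these regimes, with a proved finite-size error. Two ingredients come from earlier work. The functional we use is, up to a change of variables and a choice of branch, the planar solution of the Hermitian Kontsevich–Penner matrix model obtained by Chekhov and Makeenko [10]. Comparing a free energy with a solution of a Hamilton–Jacobi equation follows Guerra and Mourrat [11]. Our main new step is an identity for the Hessian of the functional under the spherical constraint. It yields an error bound that remains effective when $n$ is finite or tends to zero, where planar asymptotics give no information.

We first state the formula and its error. We then turn to the learning metrics, to the range of validity of replica theory, and to the proportional regime. All proofs are in the Supplemental Material (SM).

***Model and main result.*** For a real symmetric $N\times N$ matrix $J$, with $N\ge2$, let $Z(J)$ be the average of $e^{\sigma^\top J\sigma/2}$ over the sphere $|\sigma|^2=N$. Let $\rho_T$ be the Gaussian probability law proportional to $\exp(-\frac{N\gamma}{4T}\operatorname{tr}J^2)$, where $\gamma>0$ is the regularization. Given data $\xi^1,\dots,\xi^K\in\mathbb R^N$, set

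$$
Y=\int d\rho_T(J)\prod_{k=1}^K\left[\frac{e^{\xi^{k\top}J\xi^k/2}}{Z(J)}\right]^{1/T}. \tag{1}
$$

The normalized integrand is the ensemble $P_T$. Let $\chi_1\ge\dots\ge\chi_N$ be the eigenvalues of $X=\frac1N\sum_k\xi^k\xi^{k\top}$, and write

$$
s=\frac T\gamma,\qquad p=-n=\frac KT,\qquad t=\frac pN,\qquad B=\frac X\gamma .
$$

Completing the square in (1) gives

$$
\Phi\equiv\frac{\ln Y}N=\frac1{4\gamma T}\sum_k\chi_k^2-pF_N,\qquad
F_N=-\frac1{Np}\ln\mathbb E\,Z(B+\sqrt s\,W)^{-p}, \tag{2}
$$

where $W$ has density proportional to $e^{-N\operatorname{tr}W^2/4}$.

Let $\langle\cdot\rangle$ be the average over the $N$ eigenvalues $b$ of $B$. Primed quantities are evaluated at a second eigenvalue $b'$. The symbol $\langle\cdot\rangle'$ averages over $b'$, and $\langle\!\langle\cdot\rangle\!\rangle$ over both. For $u\in\mathbb R$ and $r>0$ define

$$
R=\sqrt{(b-u)^2+4r},\qquad x=\frac{R+u-b}2,\qquad y=\frac{R-u+b}2,\qquad \zeta=\frac{yy'}r, \tag{3}
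$$

and $w=s\langle1/R\rangle$, $\beta=\langle y/R\rangle$. The two order parameters $u,r$ are fixed by

$$
r=s(t+\beta),\qquad \langle y\rangle-w\beta=st . \tag{4}
$$

**Theorem 1.** *For every $N\ge2$, every real symmetric $B$ and all $s,p>0$, Eqs. (4) have exactly one solution. At this solution, let*

$$
F=\frac{u-1}2-\frac{\langle\ln x\rangle}2+\frac1{4t}\left[\frac{\langle y^2\rangle-w^2\beta}s+\langle\!\langle\ln(1+\zeta)\rangle\!\rangle-\int_0^\beta\frac{v^2\,dv}{t+v}\right]. \tag{5}
$$

*Then*

$$
-\eta-\frac{\ln 2N}N\;\le\;F_N-F\;\le\;\eta,\qquad 
\eta=\sqrt{\frac s{N(1+4p)}}=\frac T{\sqrt{\gamma N(T+4K)}} . \tag{6}
$$

No assumption is made on the rank of the data, on the size of the $\chi_k$, or on the distance to a phase boundary. At fixed $\gamma,T$ the error is $O(N^{-1/2})$ for all $K$, and $O(\ln N/N)$ when $K\gtrsim N$.

The proof treats $s$ as a time. The exact $F_N$ solves

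$$
\partial_sF_N=\tfrac1N\Delta F_N-p\,|\nabla F_N|^2 \tag{7}
$$

on the space of symmetric matrices. We show that $F$ solves (7) up to a residual that integrates to at most $\eta$ (SM Secs. A–C). The term $\ln(2N)/N$ comes from the initial condition (SM Secs. D and E).

***Generated data and posterior predictive.*** Let $C$ be the covariance of a configuration $\sigma$ generated by a model drawn from $P_T$. It is diagonal in the eigenbasis of $X$, and the $C_{kk}/N$ are the mean squared projections of $\sigma/\sqrt N$ on the data modes. Define

$$
c(b)=\frac1x+\frac1t\left\langle\frac{\zeta^2}{(1+\zeta)R'}\right\rangle' . \tag{8}
$$

**Corollary 1.** *With $\omega=2\eta+\ln(2N)/N$,*

$$
\frac1{N^2}\sum_{k=1}^N\big(C_{kk}-c(b_k)\big)^2\le\frac{4\gamma\,\omega}K . \tag{9}
$$

*The mean of $J$ under $P_T$ is $B-st\,C$. The logarithm of the joint posterior predictive of $K'$ test points, divided by $NK'$, is given by (2) and (5) with an error at most $(1+2p/K')\,\omega$.*

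At fixed $\gamma,T$, Eq. (9) determines all projections to $O(N^{-1/4})$ when $K$ is finite. When $K\sim N$, it determines the variances $C_{kk}$ with a root mean square error $O(\sqrt{\ln N/N})$. The posterior predictive is obtained as soon as $K'\gg K\ln N/N$. This includes a single test point whenever $K=o(N/\ln N)$.

***Validity of replica theory.*** Normalize the data so that $\sum_k\chi_k=K$. Let $\nu\in(0,1]$ be the unique solution of

$$
\sum_k\min(\chi_k,\gamma/\nu)=K\nu . \tag{10}
$$

With $z=(b-u)_+$, set

$$
\theta_{\rm RS}(u)=\frac{u+s/u-1-\ln u}2-\frac s{4u^2}+\frac1t\left\langle\frac{z^2}{4s}-\frac z{2u}+\frac12\ln\Big(1+\frac zu\Big)\right\rangle . \tag{11}
$$

The replica prediction of Ref. [1] for $F_N$, frozen phase included, is $F_{\rm RS}=\theta_{\rm RS}(\max\{1/\nu,\sqrt s\})$; see SM Sec. G.

**Theorem 2.** *Fix $\gamma,T$ and let $N\to\infty$ with $K/N$ bounded. If $K\nu^2/N\to0$, then $F_N-F_{\rm RS}\to0$.*

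Since $\nu\le1$, the replica formula holds for all data when $K=o(N)$, even if some $\chi_k$ diverge. Now let $\delta_K$ be the fraction of variance outside the top $D$ modes. Equation (10) gives $\nu\le\delta_K+\sqrt{\gamma D/K}$. The replica formula therefore also holds for $K\sim N$ when $\delta_K\to0$ and $D=o(N)$. This proves the extension proposed in Ref. [1] for slabs of vanishing thickness, and allows their dimension to grow.

The hypothesis cannot be dropped. For $K=N$ orthogonal data points of squared norm $N$ and $T<1<\gamma$, one has $F_{\rm RS}=T/4\gamma$, whereas $F_N\ge1/4\gamma$.

***Data with extensive transverse fluctuations.*** Let $K/N\to\alpha\in(0,\infty)$. Assume that $\chi_k/K\to\tilde\chi_k>0$ for $k\le D$, with $D\ge0$ fixed and $\delta=1-\sum_{k\le D}\tilde\chi_k>0$. Assume also that the other $\chi_k$ stay bounded and that their empirical law converges to $\varrho$.

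**Corollary 2.** *Take all averages over $b=\chi/\gamma$ with $\chi\sim\varrho$, and put $t=\alpha/T$. Solve (4) with $st\delta$ on the right of the second equation, and call $F_\varrho$ the resulting value of (5). Then*

$$
\frac TK\,\Phi\;\longrightarrow\;\frac{\langle b^2\rangle}{4st}+\frac{(1-\delta)u}2-F_\varrho , \tag{12}
$$

*and the limit is real-analytic in $(\gamma,T)$ on the whole positive quadrant.*

Thus neither the cascade nor the freezing line survives in this regime. Since $c(b)$ is strictly increasing, the generated variance responds to the data throughout the spectrum, without any threshold.

***Perspectives.*** The marginal likelihood of the spherical ensemble is now known at leading order for every dataset and every sample size. Our bound does not resolve the posterior predictive of a single test point when $K\sim N$, which would require $\ln Y$ to precision $o(N)$. The proof also uses rotational invariance throughout, so it does not apply to binary machines.

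### References

[1] T. Tulinski, J. Fernandez-de-Cossio-Diaz, S. Cocco and R. Monasson, *Replica theory of spherical Boltzmann machine ensembles*, arXiv:2604.17936.

[2] T. H. Berlin and M. Kac, Phys. Rev. **86**, 821 (1952); J. M. Kosterlitz, D. J. Thouless and R. C. Jones, Phys. Rev. Lett. **36**, 1217 (1976).

[3] T. Tulinski, S. Cocco, R. Monasson and J. Fernandez-de-Cossio-Diaz, *Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models*, arXiv:2605.09031.

[4] M. Maïda, arXiv:math/0609738.

[5] A. Guionnet and J. Husson, arXiv:2101.01983.

[6] J. Husson and J. Ko, arXiv:2208.03642.

[7] A. Fanthomme, F. Rizzato, S. Cocco and R. Monasson, arXiv:2112.01292.

[8] A. Matytsin, Nucl. Phys. B **411**, 805 (1994); A. Guionnet and O. Zeitouni, J. Funct. Anal. **188**, 461 (2002).

[9] A. Maillard and J.-C. Mourrat, arXiv:2609.07771.

[10] L. Chekhov and Yu. Makeenko, *The multicritical Kontsevich–Penner model*, arXiv:hep-th/9201033.

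[11] F. Guerra, Fields Inst. Commun. **30**, 161 (2001); J.-C. Mourrat, Ann. H. Lebesgue **4**, 453 (2021).

[12] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

---

# Supplemental Material

## Notations

| Notation | Meaning |
|---|---|
| $x_i,\ y_i,\ R_i,\dots$ | Values at the eigenvalue $b_i$ |
| $\dot h$ | Derivative of $h(b)$ at fixed spectrum and parameters |
| $\partial_i$ | Derivative with respect to $b_i$ |
| $\nabla,\ \Delta$ | Gradient and Laplacian for the inner product $\operatorname{tr}(AB)$ |
| $\kappa$ | $\zeta/(1+\zeta)$ |
| $\mu$ | $u+w$, the spherical multiplier |

## A. Solution of the self-consistent equations

From (3) we have $xy=r$, $x+y=R$ and $y-x=b-u$. Moreover $\dot y=y/R$, $\dot x=-x/R$ and $\partial_rx=\partial_ry=1/R$. Substituting $x=r/y$ gives

$$
\frac{y-y'}{b-b'}=\kappa,\qquad \kappa\,(R+R')=y+y',\qquad \kappa\,(xx'-yy')=r-yy' . \tag{A1}
$$

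**Existence and uniqueness.** Fix $u$. The first equation of (4) reads

$$
1=\frac{st}r+s\Big\langle\frac1{xR}\Big\rangle . \tag{A2}
$$

The right side has a negative $r$-derivative and decreases from $\infty$ to $0$. It therefore defines a unique analytic function $r(u)$, and $st<r<s(t+1)$ because $0<\beta<1$. Since $R_i^2\ge4r$ and $x_i\le R_i$, Eq. (A2) also implies

$$
R_i^2\ge\frac{s(1+4p)}N\qquad\text{for all }i. \tag{A3}
$$

Along $r(u)$, let $S(u)=\langle y\rangle-w\beta$ and $A=1+s\langle(b-u)/R^3\rangle$. We have $(u-b)/R^3<1/(xR)$, so $A>0$ by (A2). Implicit differentiation gives

$$
\frac{dr}{du}=-\frac{2rs\langle R^{-3}\rangle}A,\qquad
\frac{d\mu}{du}=A+\frac{4rs^2\langle R^{-3}\rangle^2}A>0,\qquad
\frac{dS}{du}=-\beta\,\frac{d\mu}{du}<0 . \tag{A4}
$$

As $r$, $w$ and $\beta$ are bounded, $S\to\infty$ when $u\to-\infty$ and $S\to0$ when $u\to+\infty$. Hence $S(u)=st$ has exactly one root.

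The averages in (4) are traces of analytic functions of $B$, and the double average in (5) is the trace of an analytic function of $y(B)\otimes y(B)$. By the implicit function theorem, $F$ is real-analytic in $(B,s,p)$, including at degenerate spectra.

**The function $h$.** Assume (A2), and define for real $b$

$$
h(b)=y-s\langle\kappa/R'\rangle' . \tag{A5}
$$

Symmetrizing and using the second identity in (A1) gives $\langle h\rangle=S$. Next, write $\kappa=\zeta-\zeta\kappa$ and use $\langle\zeta/R'\rangle'=y\beta/r$ and $1-s\beta/r=st/r$. This gives

$$
h=\frac{st}x+s\left\langle\frac{\zeta^2}{(1+\zeta)R'}\right\rangle'=st\,c,\qquad
R\,\dot h=\frac{st}x+s\left\langle\frac{\zeta^2(2+\zeta)}{(1+\zeta)^2R'}\right\rangle' . \tag{A6}
$$

Since $(2+\zeta)/(1+\zeta)\le2$ and $h\le y\le R$, we obtain

$$
0<\dot h\le\frac{2h}R\le2 . \tag{A7}
$$

**Loop equation.** For all real $b$,

$$
h\,(h+\mu-b)-s\left\langle\frac{h-h'}{b-b'}\right\rangle'=st, \tag{A8}
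$$

where the quotient means $\dot h$ at $b=b'$. This is the planar Schwinger–Dyson equation of Ref. [10], and we verify it directly. By (A1), $2\kappa=1+(R-R')/(b-b')$. Hence

$$
2h=b-\mu+g+RM,\qquad g=s\Big\langle\frac1{b-b'}\Big\rangle',\qquad M=1-s\Big\langle\frac1{(b-b')R'}\Big\rangle' .
$$

The left side of (A8) then equals

$$
\tfrac14\big[R^2M^2-(b-\mu+g)^2\big]+s\Big\langle\frac{h'}{b-b'}\Big\rangle' .
$$

This is a rational function of $b$ whose only possible poles are the real points $b_j$. The left side of (A8) is continuous on $\mathbb R$, so it is a polynomial. As $b\to-\infty$, Eq. (A6) gives $h\sim st/|b|$, and the polynomial tends to $st$. It is therefore constant.

## B. Gradient and Hessian of the free energy

In this section $\mu,w,r$ are independent variables, with $u=\mu-w$ and $\bar\beta=r/s-t$. Define

$$
\Theta=\frac{\mu-1}2-\frac\Gamma t,
$$

$$
\Gamma=\frac t2\langle\ln x\rangle-\frac{\langle y^2\rangle}{4s}+\frac{w\langle y\rangle}{2s}-\frac{w^2\bar\beta}{4s}-\frac14\langle\!\langle\ln(1+\zeta)\rangle\!\rangle+\frac14\int_0^{\bar\beta}\frac{v^2\,dv}{t+v}. \tag{B1}
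$$

The functional $\Gamma$ is the one adapted from Ref. [10]. At the solution of (4), substituting $\langle y\rangle=st+w\beta$ shows that $\Theta=F$.

**Stationarity.** Put $E_1=\langle1/R\rangle-w/s$ and $E_2=\langle y/R\rangle-\bar\beta$. By (A1),

$$
\partial_w\ln(1+\zeta)=\frac{y+y'}{RR'},\qquad r\,\partial_r\ln(1+\zeta)=\kappa\,\frac{xx'-yy'}{RR'}=\frac{r-yy'}{RR'} .
$$

The double averages thus factorize. Using $y^2=yR-r$, we find

$$
\partial_w\Gamma=-\tfrac12E_1E_2,\qquad r\,\partial_r\Gamma=\tfrac14\big(E_2^2-rE_1^2\big), \tag{B2}
$$

$$
\partial_i\Theta=\frac{\hat h(b_i)}{2sp},\qquad
\hat h=y+\frac{s\langle\kappa\rangle'-s\bar\beta-wy}R=h+\frac{s\,(yE_1+E_2)}R, \tag{B3}
$$

with $h$ given by (A5). As $\Gamma$ depends on $\mu$ only through the differences $b_i-\mu$, we have $\partial_\mu\Theta=\frac12-\sum_i\partial_i\Theta$.

At the solution of (4), $E_1=E_2=0$ and $\sum_ih_i=sp$. Hence $\Theta$ is stationary in $(\mu,w,r)$, and

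$$
\partial_iF=\frac{h_i}{2sp}=\frac{c(b_i)}{2N}>0,\qquad \sum_i\partial_iF=\frac12 . \tag{B4}
$$

Let $\theta(u)$ be the value of $\Theta$ along the curve $r(u),w(u)$ of Sec. A. Then

$$
\frac{d\theta}{du}=\frac12\Big(1-\frac{S(u)}{st}\Big)\frac{d\mu}{du}. \tag{B5}
$$

By (A4), $\theta$ first decreases and then increases, and its minimum is $F$.

**Hessian.** Subscripts on $\Theta$ denote partial derivatives at the solution. The right sides of (B2) are quadratic in $(E_1,E_2)$, so every second derivative of $\Theta$ involving $w$ or $r$ vanishes there. Differentiating $\partial_iF=\Theta_i$ and $\Theta_\mu=0$ along the solution gives

$$
\partial_j\mu=-\frac{\Theta_{j\mu}}{\Theta_{\mu\mu}},\qquad \partial_i\partial_jF=\Theta_{ij}-\frac{\Theta_{i\mu}\Theta_{j\mu}}{\Theta_{\mu\mu}},
$$

where $\Theta_{i\mu}=-\sum_j\Theta_{ij}$ and $\Theta_{\mu\mu}=\sum_{ij}\Theta_{ij}$. Introduce

$$
\psi_i=\frac{y_i}{R_i},\qquad \Psi=\sum_i\psi_i,\qquad L_{ij}=\frac{\zeta_{ij}^2(2+\zeta_{ij})}{(1+\zeta_{ij})^2R_iR_j}>0 .
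$$

Equation (A6) becomes $\frac Ns\dot h_i=\frac pr\psi_i+\sum_jL_{ij}$. At the solution $\hat h$ and $h$ coincide as functions of $b$, so differentiating the first form of $\hat h$ in (B3) gives

$$
2Np\,\Theta_{ij}=\frac Ns\dot h_i\,\delta_{ij}+\frac{\zeta_{ij}}{(1+\zeta_{ij})^2R_iR_j}
=\frac Ns\dot h_i\,\delta_{ij}-L_{ij}+\frac{\psi_i\psi_j}r .
$$

The $i$-th row of this matrix sums to $\psi_i(p+\Psi)/r$. Therefore

$$
\partial_j\mu=\frac{\psi_j}\Psi>0,\qquad
2Np\,\partial_i\partial_jF=\frac Ns\dot h_i\,\delta_{ij}-L_{ij}-\frac{p\,\psi_i\psi_j}{r\Psi}. \tag{B6}
$$

The last matrix has negative off-diagonal entries and zero row sums, so it is positive semidefinite. Thus $F$ is convex in $(b_1,\dots,b_N)$, and

$$
0\le\partial_i^2F\le\frac{\dot h_i}{2sp}. \tag{B7}
$$

## C. Approximate Hamilton–Jacobi equation

Multiplying $(b_i-\mu,\,w,\,r,\,s)$ by $(\lambda,\lambda,\lambda^2,\lambda^2)$ adds $\frac t2\ln\lambda$ to $\Gamma$. Differentiate at $\lambda=1$, and use stationarity and then (A8):

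$$
\partial_sF=\frac{\langle(\mu-b)h\rangle-st}{4s^2t}
=-p\sum_i(\partial_iF)^2+\frac1{4spN}\sum_{i,j}\frac{h_i-h_j}{b_i-b_j}. \tag{C1}
$$

For an orthogonally invariant function, at a matrix with simple spectrum,

$$
|\nabla F|^2=\sum_i(\partial_iF)^2,\qquad \Delta F=\sum_i\partial_i^2F+\sum_{i<j}\frac{\partial_iF-\partial_jF}{b_i-b_j}.
$$

By (B4), the terms $i\ne j$ cancel in the residual of (7):

$$
\mathcal E\equiv\frac1N\Delta F-p|\nabla F|^2-\partial_sF=\frac1N\sum_i\Big(\partial_i^2F-\frac{\dot h_i}{4sp}\Big).
$$

We now apply (B7), (A7), the constraint $\sum_ih_i=sp$, and (A3), in this order:

$$
|\mathcal E|\le\frac1{4Nsp}\sum_i\dot h_i\le\frac1{2N\min_iR_i}\le\frac1{2\sqrt{Ns(1+4p)}} . \tag{C2}
$$

By continuity, (C2) holds at every $B$.

## D. Initial condition

For $J$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, let

$$
F_0(J)=\min_{\mu>\lambda_1}\frac12\Big[\mu-1-\frac1N\ln\det(\mu-J)\Big].
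$$

**Limit of $F$.** Let $s\to0$ at fixed $B,N,p$. From $h_i\ge st/x_i$ and $\sum_ih_i=Nst$ we get $x_i\ge1/N$. Since $r<s(t+1)$, the quantities $y_i$, $\beta$ and $w$ are all $O(s)$. The bracket in (5) is then $O(s)$, and (4) gives

$$
\langle1/x\rangle=\frac{t+w\beta/s}{t+\beta}\to1 .
$$

As $x_i=u-b_i+O(s)$, the parameter $u$ converges to the minimizer defining $F_0(B)$. Hence $F(B,s)\to F_0(B)$.

**Comparison with $Z$.** We show that, for every $J$,

$$
NF_0(J)-\ln2N\le\ln Z(J)\le NF_0(J). \tag{D1}
$$

For the upper bound take $\mu>\lambda_1$, $P=\mu-J$ and $a=\sigma^\top P\sigma/N$. Since $a\ge1+\ln a$, we have $e^{\sigma^\top J\sigma/2}\le e^{N(\mu-1)/2}a^{-N/2}$. The spherical average of $a^{-N/2}$ is $(\det P)^{-1/2}$, as one sees by computing $\int e^{-v^\top Pv/2}dv$ in polar coordinates.

For the lower bound, define

$$
V(\tau)=\int_{\sigma_2^2+\dots+\sigma_N^2\le\tau}e^{-\frac12\sum_{i\ge2}(\lambda_1-\lambda_i)\sigma_i^2}\,d\sigma_2\cdots d\sigma_N .
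$$

By Stirling's inequality the sphere has area at most $(2\pi e)^{N/2}/\sqrt\pi$. Projecting its two hemispheres along the top eigenvector gives

$$
Z(J)\ge2\sqrt\pi\,(2\pi e)^{-N/2}e^{N\lambda_1/2}\,V(N). \tag{D2}
$$

Marginals of log-concave functions are log-concave [12], so $V$ is log-concave. Let $a_0/2$ be the derivative of $\ln V$ at $\tau=N$. Then $V(\tau)\le V(N)e^{a_0(\tau-N)/2}$ for all $\tau>0$. Also $0\le a_0\le1-1/N$, because $V$ increases and $V(\tau)\tau^{-(N-1)/2}$ does not.

Choose $\mu=\lambda_1+\ell$ with $\ell=a_0+2/N\le2$. By Fubini's theorem,

$$
\frac{2(2\pi)^{(N-1)/2}}{\sqrt{\ell\det P}}=\int_0^\infty V(\tau)e^{-\ell\tau/2}d\tau\le N\,V(N)\,e^{1-N\ell/2}.
$$

Together with (D2), this yields

$$
Z(J)\ge\frac2{eN}\,e^{N(\mu-1)/2}(\det P)^{-1/2}\ge\frac{e^{NF_0(J)}}{2N}.
$$

## E. Interpolation and proof of Theorem 1

Let $U(J,\tau)=e^{-NpF(J,\tau)}$, where $\tau$ replaces $s$. Then $(\partial_\tau-\frac1N\Delta)U=Np\,\mathcal E\,U$. For $0<\tau\le s$ define

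$$
\varphi(\tau)=\ln\mathbb E\,U\big(B+\sqrt{s-\tau}\,W,\ \tau\big).
$$

By (B4), $F$ is Lipschitz in the matrix, uniformly in $\tau$. By (A7), (B7) and (C1), $\Delta F$ and $\partial_\tau F$ are bounded when $\tau$ stays in a compact subset of $(0,s]$. Hence $U$, $\nabla U$, $\Delta U$ and $\partial_\tau U$ grow at most exponentially. We may therefore differentiate under the expectation and integrate by parts.

Each orthonormal coordinate of $W$ has variance $2/N$. For $0<\tau<s$ we obtain, using (C2),

$$
\left|\frac{d\varphi}{d\tau}\right|=Np\,\frac{|\mathbb E[\mathcal EU]|}{\mathbb E\,U}\le\frac{Np}{2\sqrt{N\tau(1+4p)}} .
$$

Integration gives $|\varphi(s)-\varphi(0^+)|\le Np\,\eta$.

At one end, $\varphi(s)=-NpF(B,s)$. At the other, Sec. D and dominated convergence give $\varphi(0^+)=\ln\mathbb E\,e^{-NpF_0(B+\sqrt sW)}$. By (D1),

$$
\varphi(0^+)\le-NpF_N\le\varphi(0^+)+p\ln2N .
$$

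This proves (6). ∎

## F. Learning metrics

**Covariance.** Work in an eigenbasis of $B$. Invariance under sign changes of the basis vectors makes $C$ diagonal. Differentiating (2) gives $\nabla F_N=C/2N$. Alternatively, write

$$
e^{-NpF_N}\propto e^{-N\operatorname{tr}B^2/4s}\int dJ\,e^{N\operatorname{tr}(BJ)/2s-N\operatorname{tr}J^2/4s}\,Z(J)^{-p}.
$$

One derivative of this expression shows that the mean of $J$ is $B-2sp\nabla F_N=B-st\,C$. The logarithm of the integral is convex in $B$, so the Hessian of $F_N$ is at most $1/(2sp)$.

Consider $G=F-F_N$ as a function of $\mathbf b=(b_1,\dots,b_N)$. Since $F$ is convex, the Hessian of $G$ is at least $-1/(2sp)$. By Theorem 1, the oscillation of $G$ is at most $\omega$. Taking $\mathbf v=2sp\nabla G(\mathbf b)$, we get

$$
\omega\ge G(\mathbf b+\mathbf v)-G(\mathbf b)\ge sp\,|\nabla G(\mathbf b)|^2 .
$$

As $\partial_kG=(c(b_k)-C_{kk})/2N$ and $sp=K/\gamma$, this is (9).

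**Posterior predictive.** For test points $\tilde\xi^1,\dots,\tilde\xi^{K'}$, the posterior predictive is the average of $\prod_le^{\tilde\xi^{l\top}J\tilde\xi^l/2}/Z(J)$ under $P_T$. As noted in Ref. [1] for one test point, it is a ratio $\tilde Y/Y$. Here $\tilde Y$ is given by (2) with $X$ replaced by $X+\frac TN\sum_l\tilde\xi^l\tilde\xi^{l\top}$ and $p$ by $p+K'$.

Apply Theorem 1 to both terms, noting that $\eta$ decreases with $p$. The error on $\ln(\tilde Y/Y)$ is at most $N(2p+K')\omega$. This completes the proof of Corollary 1. ∎

## G. Replica limit

Here $b\ge0$ and $\langle b\rangle=st$. Put $u_0=1/\nu\ge1$ and $\varepsilon=st/u_0^2=K\nu^2/(\gamma N)$. Equation (10) reads $\langle\min(b/u_0,1)\rangle=\varepsilon$. Differentiating (11) gives

$$
\frac{d\theta_{\rm RS}}{du}=\frac12\Big(1-\frac s{u^2}\Big)\Big(\frac{\langle\min(b,u)\rangle}{st}-\frac1u\Big). \tag{G1}
$$

The last factor is at most $1/u_0-1/u$ for $u\le u_0$, and at least $1/u_0-1/u$ for $u\ge u_0$. Hence $F_{\rm RS}$ is the minimum of $\theta_{\rm RS}$ over $u\ge\sqrt s$.

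**Identification with Ref. [1].** The saddle point of Ref. [1] has transverse overlap eigenvalue $1/u$ and multiplier $\mu=u+s/u$. Each mode with $b_k>u$ has $\nu_k=(\mu-b_k)/s$ and $m_k^2=\nu_k-1/b_k$. Inserting these values in the replica functional, multiplier term included, gives $\sum_k\chi_k^2/(4\gamma T)+n\,\theta_{\rm RS}(u)$.

The spherical constraint is $u=u_0$, and the freezing point $n=n_c$ is $u_0=\sqrt s$. The function $n\,\theta_{\rm RS}(\sqrt s)$ is affine in $n$, and is the frozen continuation used there.

**Expansion of $\theta$.** Fix $a>0$ and set

$$
u_1=\sqrt s+a,\qquad \bar u=\max(u_0,u_1),\qquad I=[\max(u_0/2,u_1),\,2\bar u].
$$

We claim that $\theta-\theta_{\rm RS}=O(\sqrt\varepsilon)$ uniformly on $I$. Constants depend only on $s$, $a$ and the bound on $t$. On $I$ we have $t/u^2\asymp\varepsilon$, $\varepsilon\le st$, $u=O(\varepsilon^{-1/2})$ and $\langle\min(b/u,1)\rangle\le2\varepsilon$.

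Call a mode *low* if $b\le u/2$, and *high* otherwise. The fraction $\vartheta$ of high modes is at most $4\varepsilon$. For a low mode, $y/R\le r/(u-b)^2\le(1+6b/u)\,r/u^2$. Thus

$$
\beta\le4\varepsilon+(1+12\varepsilon)\,\frac{s(t+\beta)}{u^2}.
$$

Since $s/u^2\le s/u_1^2<1$, we get $\beta=O(\varepsilon)$ and $r\asymp t$.

For low modes, $x/u$, $R/u$ and their inverses equal $1+O(b/u+\varepsilon)$. For high modes we use

$$
R\ge2\sqrt r,\qquad 0\le y-z\le\sqrt r,\qquad 0\le y^2-z^2\le2r,\qquad x\le u+\sqrt r .
$$

It follows that

$$
w=\frac su\big(1+O(\sqrt\varepsilon)\big),\qquad
\langle y\rangle=\langle z\rangle+\frac ru+O(t\sqrt\varepsilon)=O(t),\qquad
\langle y^2\rangle=\langle z^2\rangle+O(t\varepsilon).
$$

For high modes, $-\ln(1+uy/r)\le\ln(x/u)\le O(1)$. By Jensen's inequality, their contribution to $\langle\ln(1+uy/r)\rangle$ is at most $\vartheta\ln(1+u\langle y\rangle/(r\vartheta))$. Hence

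$$
\langle\ln x\rangle=\ln u+O(\varepsilon\ln\tfrac1\varepsilon).
$$

The double average $\langle\!\langle\ln(1+\zeta)\rangle\!\rangle$ splits into three parts.

(i) Two low modes have $\zeta=r/(xx')=O(\varepsilon)$. These pairs contribute $r/u^2+O(\varepsilon^2)$.

(ii) A high and a low mode have $\zeta=y/x'$. Replacing $x'$ by $u$ and restoring the missing fraction $\vartheta$ costs $O(t\varepsilon)$. Replacing $y$ by $z$ costs $O(\varepsilon\sqrt r/u)$. These pairs contribute $2\langle\ln(1+z/u)\rangle+O(t\sqrt\varepsilon)$.

(iii) For two high modes, use $1+\zeta\le(1+y/\sqrt r)(1+y'/\sqrt r)$ and Jensen's inequality. These pairs contribute at most $2\vartheta^2\ln(1+\langle y\rangle/(\vartheta\sqrt r))=O(\varepsilon^2\ln\frac1\varepsilon)$.

Finally, $w^2\beta/4s=(r-st)/4u^2+O(\varepsilon^{3/2})$, and the integral in (B1) is $O(\varepsilon^2)$. When these estimates are inserted in (B1), the terms in $r/u^2$ cancel:

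$$
\Gamma=\frac t2\ln u+\frac{st}{4u^2}-\left\langle\frac{z^2}{4s}-\frac z{2u}+\frac12\ln\Big(1+\frac zu\Big)\right\rangle+O(t\sqrt\varepsilon).
$$

This proves the claim.

**Location of the minimum.** Let $u_*$ minimize $\theta$, and let $\mu_*=\mu(u_*)$. By (G1), $\theta_{\rm RS}(2\bar u)-\theta_{\rm RS}(\bar u)$ is bounded below by a positive constant. The claim and (B5) then give $u_*<2\bar u$ for small $\varepsilon$. If $u_0/2\ge u_1$, the same argument applied to $u_0/2$ and $u_0$ shows that $u_*\in I$.

It remains to treat the case $u_0<2u_1$ and $u_*<u_1$. There $t=O(\varepsilon)$. By (B5),

$$
F\ge\theta(u_1)-\tfrac12\big(\mu(u_1)-\mu_*\big),\qquad \mu(u_1)\le2\sqrt s+a+o(1).
$$

By (B6), $\mu_*$ is at least its value at $B=0$. For $B=0$, Eqs. (4) and (A6) give

$$
y\,(1-s/R^2)=st,\qquad y^3\le t\,rR^2,\qquad \mu=R+\frac sR-2y\ge2\sqrt s-2y .
$$

If $R^2\ge2s$, then $y\le2st$. Otherwise $y^3\le2s^2t(t+1)$. In both cases $y\to0$, so $\mu_*\ge2\sqrt s-o(1)$.

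In all cases, therefore, $|F-\theta_{\rm RS}(\bar u)|\le a/2+o(1)$. Equation (G1) also gives $0\le\theta_{\rm RS}(\bar u)-F_{\rm RS}\le a/2$. Letting $a\to0$ and applying Theorem 1 proves Theorem 2. ∎

**Orthogonal data.** Let $K=N$, $X=I$ and $T<1<\gamma$. Then $\nu=1$ and $F_{\rm RS}=s/4=T/4\gamma$. Jensen's inequality gives $\ln Z(J)\ge\frac12\operatorname{tr}J$. For $J=B+\sqrt sW$, the right side is Gaussian with mean $N/2\gamma$ and variance $s/2$. Hence $F_N\ge1/2\gamma-st/4=1/4\gamma$.

## H. Proportional regime

The argument leading to (A4) applies to any compactly supported law of $b$. It shows that the corresponding function $S_\varrho$ decreases from $\infty$ to $0$ with nonzero derivative. The equations of Corollary 2 therefore have a unique solution, which is analytic in $(\gamma,T)$. So is the right side of (12).

For bounded $u$, the top $D$ modes have $y_k=b_k-u+O(1/N)$. They contribute $o(1)$ to $w$ and $\beta$, and $st(1-\delta)+o(1)$ to $\langle y\rangle$. Thus $S(u)\to st(1-\delta)+S_\varrho(u)$. By monotonicity, the solution of (4) converges to that of Corollary 2.

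By (2) and Theorem 1, $T\Phi/K=\langle b^2\rangle/4st-F+o(1)$, where the average now includes all $N$ modes. The top modes contribute $O(\ln N/N)$ to the logarithmic averages in (5). Their contribution to $\langle b^2-y^2\rangle/4st$ tends to $(1-\delta)u/2$. The averages over the remaining modes converge to those under $\varrho$, which gives (12). ∎
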